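# Efficient D-CCA: The Exact Minimax Risk for Common and Distinctive Matrices of High-Dimensional Datasets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Decomposition-based canonical correlation analysis (D-CCA) splits each of two noisy data matrices into a common matrix, a distinctive matrix and noise. Its existing theory gives upper bounds on the estimation errors for fixed ranks. We determine the local asymptotic minimax risk of this problem under Gaussian white noise, including the leading constant, in both the spectral and the Frobenius norm. The ranks may grow at any rate $o(n)$, and the canonical correlations may be tied or may approach one, where the decomposition is not differentiable. A closed-form estimator that needs only the ranks attains the minimax risk for the common, distinctive and signal matrices simultaneously. We also derive its risk under correlated sub-Gaussian noise. The original estimator of the common matrix is efficient in the Frobenius norm when the canonical correlations stay away from one, but can otherwise lose an arbitrarily large factor.

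*Keywords:* approximate factor model, asymptotic efficiency, canonical variable, common structure, local minimax risk.

## 1 Introduction

Genomic and imaging studies often record two types of high-dimensional data on the same $n$ subjects, and ask which part of the variation is shared. Methods such as JIVE (Lock et al., 2013) and AJIVE (Feng et al., 2018) answer this question by writing the data matrices $Y_k\in\mathbb R^{p_k\times n}$ as

$$Y_k=X_k+E_k=C_k+D_k+E_k,\qquad k=1,2,\tag{1}$$

with a low-rank common matrix $C_k$, a low-rank distinctive matrix $D_k$ and noise $E_k$. The D-CCA of Shu, Wang and Zhu (2020), hereafter SWZ, defines (1) through the canonical variables of the two signals, so that the distinctive parts are uncorrelated.

The main theorem of SWZ, their Theorem 3, treats fixed ranks and fixed canonical correlations. It bounds the errors of their estimators of $C_k$, $D_k$ and $X_k$, relative to the norm of $X_k$, by $O_P(\delta_\theta^{1/2})$. Here

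$$\delta_\theta\asymp\min\Big\{\frac1{\sqrt n}+\sum_{k=1}^2\sqrt{\frac{p_k\log p_k}{n\lambda_k}},\ 1\Big\},$$

and $\lambda_k$ is the size of the signal eigenvalues of the $k$-th dataset relative to the noise. Later extensions and applications (Shu and Qu, 2022; Shu, Qu and Zhu, 2022; Shu, 2024; Niu and Luo, 2026) build on this error analysis.

Optimality theory is available for neighboring problems. Yang and Ma (2025) and Song, Yang and Ma (2026) obtain minimax rates, up to constants, for the exactly shared subspace of the JIVE model. For correlated spiked models with bounded signal strength, Keup and Zdeborová (2024) and Nandy and Ma (2024) study Bayes-optimal recovery of the signals, and Du, Hu and Lepsveridze (2026) attain the thresholds for detection and weak recovery. For a single factor model, Bai (2003) expands the principal component estimator to first order, and Li et al. (2018) estimate the factors efficiently. These results do not give the best attainable error for $C_k$ or $D_k$. Both matrices depend nonlinearly on the unknown correlation matrix of the factors, with a square-root singularity at perfect correlation.

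We find this error exactly. As a toy example, let each dataset have one Gaussian factor and standard Gaussian noise, and let the two factors have correlation $\cos\theta\in(0,1)$. Our results show that the local minimax value of $\mathbb E\|\widehat C_1-C_1\|_F^2$ is $1+o(1)$ times

$$p_1(1-\sin\theta)+\frac n4\Big(1-\tan\frac\theta2\Big)^2\Big(1+\frac{\lambda_1}{\lambda_2}\Big)+\lambda_1(2-\sin\theta)\sin^2\frac\theta2 .$$

The three terms are the costs of not knowing the loadings, the factor scores and the factor covariance.

Our contributions are as follows. We construct an estimator and expand its error to first order, with remainder bounds that are uniform in the ranks and hold up to perfect correlation. We evaluate its Frobenius risk in closed form. We then prove that no estimator has a smaller leading constant in either norm. We also obtain the exact risk of the SWZ estimator of $C_k$. As a by-product, the rate $\delta_\theta^{1/2}$ improves to $\delta_\theta$ or better under the assumptions of SWZ.

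Section 2 presents the estimator and Section 3 the theory. Section 4 compares the risk formula with published simulations, and Section 5 discusses limitations. The proofs are in the supplementary material.

We use the following notation. The symbol $\|\cdot\|_{(\cdot)}$ stands for either the spectral norm $\|\cdot\|_2$ or the Frobenius norm $\|\cdot\|_F$, and $\operatorname{rms}(Z)=(\mathbb E\|Z\|_{(\cdot)}^2)^{1/2}$. We write $L^\dagger$ for the pseudoinverse, $(L_1;L_2)$ for vertical stacking, $\preceq$ for the semidefinite order, and $S_+$ for the positive part of a symmetric matrix. All parameters may depend on $n$, and limits are taken as $n\to\infty$.

## 2 The Efficient D-CCA Method

The columns of $(Y_1;Y_2)$ are independent copies of $(y_1;y_2)$, where

$$y_k=x_k+e_k=B_kf_k+e_k,\qquad \operatorname{cov}(f_k)=I_{r_k},$$

and all vectors have mean zero. Put $r=r_1+r_2$, $B=\operatorname{diag}(B_1,B_2)$, $f=(f_1;f_2)$ and $e=(e_1;e_2)$. Let $F$ and $E$ be the sample matrices of $f$ and $e$, and let $R=\operatorname{cov}(f)$ and $\Psi=\operatorname{cov}(e)$.

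The canonical correlations of $x_1$ and $x_2$, in decreasing order, are $\rho_\ell=\cos\theta_\ell$. Exactly $s\ge1$ of them are nonzero; SWZ denote this number by $r_{12}$. As in their Theorem 3, the ranks $r_1,r_2,s$ are given.

### 2.1 Matrix form of the common and distinctive matrices

Let $z_{k1},\dots,z_{kr_k}$ be the canonical variables of $x_k$, completed to an orthonormal basis, and let $\beta_{k\ell}=\operatorname{cov}(x_k,z_{k\ell})$. SWZ define $C_k$ as the sample matrix of $\sum_{\ell\le s}\beta_{k\ell}c_\ell$, where

$$c_\ell=\{1-\tan(\theta_\ell/2)\}(z_{1\ell}+z_{2\ell})/2,$$

and they set $D_k=X_k-C_k$.

We need a form of this definition that does not refer to a basis. Let $S\succeq0$ be an $r\times r$ matrix whose block-diagonal part $S_\circ=\operatorname{diag}(S_{11},S_{22})$ is invertible. Let $t_1\ge t_2\ge\cdots$ be the eigenvalues of $\bar S=S_\circ^{-1/2}SS_\circ^{-1/2}$, with orthonormal eigenvectors $w_\ell$. For $\ell\le\min(r_1,r_2)$, the numbers $t_\ell-1\in[0,1]$ are the canonical correlations of $S$. Define

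$$\Gamma(S)=S_\circ^{1/2}\Big\{\sum_{\ell\le s}\Big(1-\sqrt{\frac{2-t_\ell}{t_\ell}}\Big)w_\ell w_\ell^\top\Big\}S_\circ^{-1/2}.$$

If $t_s>t_{s+1}$, this does not depend on the choice of eigenvectors, and

$$\Gamma(TST^\top)=T\,\Gamma(S)\,T^{-1}\quad\text{for all invertible block-diagonal }T.\tag{2}$$

For $S=R$ we may take $w_\ell^\top f=(z_{1\ell}+z_{2\ell})/\sqrt2$ for $\ell\le s$. Let $M$ stand for $C$, $D$ or $X$, and let $A$ be $\Gamma$, $I-\Gamma$ or $I$, respectively. Then

$$M_k=B_kA_k(R)F,\tag{3}$$

where $A_k$ is the $k$-th block row of $A$. We omit the argument when it is $R$. By (2), formula (3) also holds for unstandardized factors, with their covariance matrix in place of $R$.

### 2.2 Estimation of D-CCA matrices

Let the rows of $n^{-1/2}\widehat F_k$ be the leading $r_k$ right singular vectors of $Y_k$. Put $\widehat F=(\widehat F_1;\widehat F_2)$ and

$$\widehat B_k=n^{-1}Y_k\widehat F_k^\top,\qquad \widehat\sigma_k^2=\frac{\|Y_k-\widehat B_k\widehat F_k\|_F^2}{np_k}.$$

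The scores $\widehat F$ contain noise. We estimate its covariance by $\widehat N=\operatorname{diag}(\widehat N_1,\widehat N_2)$, where $\widehat N_k$ is the diagonal matrix $\widehat\sigma_k^2(\widehat B_k^\top\widehat B_k)^\dagger$ with its entries capped at $1/2$. Our estimators are

$$\widehat S=(n^{-1}\widehat F\widehat F^\top-\widehat N)_+,\qquad \widehat M_k=\widehat B_kA_k(\widehat S)\big\{\widehat F-\widehat N(\widehat S+\widehat N)^\dagger\widehat F\big\}.\tag{4}$$

They satisfy $\widehat C_k+\widehat D_k=\widehat X_k$. Let $\widehat\rho_\ell$ be the canonical correlations of $\widehat S$.

Both corrections in (4) have classical sources. Subtracting $\widehat N$ is the correction for attenuation of Spearman (1904). Related corrections for estimated factor spaces appear in Andreou et al. (2019) and Song, Yang and Ma (2026). The matrix in braces contains the regression scores of Thomson (1939), computed from both datasets together. Nandy and Ma (2024) also denoise scores jointly across datasets.

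## 3 Theoretical Properties of the Estimators

Define

$$\sigma_k^2=\operatorname{tr}(\Psi_{kk})/p_k,\quad \Lambda_k=B_k^\top B_k,\quad \lambda_k=\lambda_{\min}(\Lambda_k)/\sigma_k^2,\quad \nu=\lambda_1^{-1}+\lambda_2^{-1}.$$

The noise on the scale of the factors is $U=B^\dagger E$. Its columns have covariance $N^*=B^\dagger\Psi(B^\dagger)^\top$. We call the noise *white* if $\Psi=\operatorname{diag}(\sigma_1^2I,\sigma_2^2I)$. In that case $N^*$ equals $N=\operatorname{diag}(N_1,N_2)$, where $N_k=\sigma_k^2\Lambda_k^{-1}$.

**Assumption 1.** *The following conditions hold for $k=1,2$ and a constant $\kappa\ge1$.*

*(I) We have $p_k\ge n/\kappa$, $\lambda_{\max}(\Lambda_k)\le\kappa\lambda_{\min}(\Lambda_k)$ and $\rho_s\ge1/\kappa$.*

*(II) We have $\eta^2:=r/n+p_1/(n\lambda_1)+p_2/(n\lambda_2)\to0$.*

*(III) We have $f=R^{1/2}\xi$ and $e=\Psi^{1/2}\zeta$ for independent isotropic vectors $\xi$ and $\zeta$. The entries of $\zeta$ are independent. The vector $\xi$ and the entries of $\zeta$ have sub-Gaussian norm at most $\kappa$, and $\|\Psi_{kk}\|_2\le\kappa\sigma_k^2$.*

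*(IV) We have $\|N^*-N\|_2=o\{\nu+(1-\rho_1)\sqrt\nu\}$.*

Conditions (I) and (II) hold whenever the bound of SWZ tends to zero. We need no gaps among the signal eigenvalues or among the nonzero canonical correlations, and no incoherence of the loadings. Condition (III) allows the noise to be correlated within and between the datasets. Condition (IV) holds for white noise whatever the value of $\rho_1$. It holds for every $\Psi$ in (III) if $\rho_1$ stays away from one.

Let $\varepsilon_0^2=r/n+\nu$ and $\varepsilon_k^2=\varepsilon_0^2+p_k/(n\lambda_k)$. Fix $k$. In the Frobenius norm, the scales of the errors are

$$\omega_C=\sigma_k\varepsilon_k\sqrt{sn\lambda_k},\qquad \omega_X=\sigma_k\sqrt{r_kp_k},\qquad \omega_D=\omega_C+\omega_X .$$

In the spectral norm, the factors $s$ and $r_k$ are dropped. In both cases $\omega_M/\|X_k\|_{(\cdot)}=O_P(\varepsilon_k)$.

The leading error term is

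$$Z=Z^{(1)}+Z^{(2)}+Z^{(3)}:=n^{-1}E_kF_k^\top A_kF+B_kA_kV+B_k\dot A_kF,\tag{5}$$

where

$$V=U-N(R+N)^{-1}(F+U),\qquad \dot A=\frac{d}{dt}A\big((1-t)R+tFF^\top/n\big)\Big|_{t=0}.$$

Lemma S.1 shows that this derivative exists even when $\rho_1=1$. Put $\mathcal R_M=\operatorname{rms}(Z)$.

**Theorem 1** (Expansion). *Under (I)–(III), for $M\in\{C,D,X\}$ and both norms,*

$$\operatorname{rms}(\widehat M_k-M_k)=O(\omega_M),\qquad \max_\ell|\widehat\rho_\ell-\rho_\ell|=O_P(\sqrt{r/n}+\nu).$$

*If (IV) also holds, then $\operatorname{rms}(\widehat M_k-M_k-Z)=o(\omega_M)$. In particular,*

$$\operatorname{rms}(\widehat M_k-M_k)=\mathcal R_M+o(\omega_M).$$

In the Frobenius norm, $\mathcal R_M$ has a closed form. Let $K$ be the covariance matrix of a column of $V$; for white noise, $K=N-N(R+N)^{-1}N$. Let $a_\ell=\tan(\theta_\ell/2)$ and

$$v(a,b)=\frac{a^2+b^2}{(a+b)^2}+\frac{(1+a^2b^2)\{(1-b)^2+b^2(1-a)^2\}}{(1-a^2b^2)^2}.$$

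Define

$$h_\ell=\begin{cases}\displaystyle\sin^2\frac{\theta_\ell}2\Big\{2-\sin\theta_\ell+\frac{r-2s}{1+\sin\theta_\ell}+\sum_{m\le s,\,m\ne\ell}v(a_\ell,a_m)\Big\},&\ell\le s,\\[2mm]\displaystyle\sum_{m\le s}\frac1{1+\sin\theta_m},&\ell>s,\end{cases}$$

with $h_\ell=0$ if $\theta_\ell=0$.

**Theorem 2** (Risk formula). *Suppose that (I)–(III) hold and $\xi$ is Gaussian. In the Frobenius norm,*

$$\mathcal R_M^2=p_k\sigma_k^2\,b_M+n\operatorname{tr}(\Lambda_kA_kKA_k^\top)+1_{\{M\ne X\}}\sum_{\ell=1}^{r_k}h_\ell\|\beta_{k\ell}\|_2^2+o(\omega_M^2),\tag{6}$$

*where $b_C=\sum_{\ell\le s}(1-\sin\theta_\ell)$, $b_D=r_k-\sum_{\ell\le s}\rho_\ell$ and $b_X=r_k$.*

If $\rho_1$ stays away from one, then $\|K-N^*\|_2=O(\nu^2)$, so the leading part of (6) increases with $\Psi$. White noise is then least favorable among the covariance matrices that it dominates.

Our main result is that $\mathcal R_M$ cannot be reduced. Fix a model $(B,R)$ with Gaussian factors and independent Gaussian white noise. Let $\mathcal P_\delta$ consist of the models with the same noise and with signal $B'f'$, where $B'=\operatorname{diag}(B_1',B_2')$, $f'\sim\mathcal N(0,S')$ and

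$$\|B_j'-B_j\|_2\le\delta\sigma_j\sqrt{\lambda_j}\ \ (j=1,2),\qquad(1-\delta)R\preceq S'\preceq(1+\delta)R,\qquad\operatorname{rank}(S'_{12})=s.\tag{7}$$

**Theorem 3** (Exact minimaxity). *Suppose that this Gaussian model satisfies (I) and (II). Let $\delta\to0$ with $\delta/\eta\to\infty$. For $M\in\{C,D,X\}$ and both norms,*

$$\inf_{\check M}\sup_{\mathcal P_\delta}\operatorname{rms}(\check M-M_k)=\mathcal R_M+o(\omega_M),\qquad \sup_{\mathcal P_\delta}\operatorname{rms}(\widehat M_k-M_k)=\mathcal R_M+o(\omega_M).$$

*Here $\mathcal R_M$ is evaluated at $(B,R)$. The infimum is over all estimators, including those that know $B$, $R$, $\sigma_1$ and $\sigma_2$.*

*Moreover, $\mathcal R_M\asymp\omega_M$, so that both sides equal $\{1+o(1)\}\mathcal R_M$, in each of these cases: a fixed positive fraction of $\rho_1,\dots,\rho_s$ stays away from one; $M=X$; or $M=C$ and $n\lambda_k\varepsilon_0^2=O(p_k)$.*

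This is a local asymptotic minimax theorem in the sense of Hájek (1972), for a random target and a parameter of growing dimension. As in Anderson's (1955) lemma, symmetry is what allows a general norm. We reflect the factor covariance, the scores and the loadings in turn about their conditional centers. This produces two targets that have the same joint law with the data and differ by about $2Z$.

Let $\widehat C_k^{\rm SWZ}$ be the estimator in equation (23) of SWZ.

**Corollary 1.** *In the Gaussian model of Theorem 3, with $\mathcal R_C$ and $\omega_C$ taken in the Frobenius norm,*

$$\begin{aligned}\mathbb E\|\widehat C_k^{\rm SWZ}-C_k\|_F^2=\mathcal R_C^2&+n\operatorname{tr}\{\Lambda_k\Gamma_kN(R+N)^{-1}N\Gamma_k^\top\}\\&+n\|B_k\{\Gamma_k(R+N)-\Gamma_k(R)\}R^{1/2}\|_F^2+o(\omega_C^2).\end{aligned}$$

*The two excess terms are $o(\omega_C^2)$ if $\rho_1$ stays away from one. Suppose instead that $r_1=r_2=1$, $\rho_1=1$, $\sigma_1=\sigma_2=1$, $p_1=p_2=n$, and $\lambda_1=m\lambda_2=O(n)$ for a fixed $m>0$. Then*

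$$\frac1n\mathbb E\|\widehat C_1^{\rm SWZ}-C_1\|_F^2\to\frac{m+3}2,\qquad \frac1n\mathbb E\|\widehat C_1-C_1\|_F^2\to\frac{2m+1}{m+1}.$$

For an exactly shared factor, the ratio of the two risks is thus $4/3$ when the datasets are equally strong. It is unbounded as their strengths separate.

Condition (III) makes the factors independent of the noise, which SWZ do not require. The improved rate does not need this independence.

**Corollary 2.** *Suppose that Assumption 1 of SWZ holds in place of ours, with fixed ranks and canonical correlations, and that $\eta\to0$. For $M\in\{C,D,X\}$ and both norms,*

$$\|\widehat M_k-M_k\|_{(\cdot)}/\|X_k\|_{(\cdot)}=O_P(\varepsilon_k),\qquad\max_\ell|\widehat\rho_\ell-\rho_\ell|=O_P(\varepsilon_0).$$

Here $\varepsilon_0\le\varepsilon_k=O(\delta_\theta)$. For example, if $p_j\asymp\lambda_j\asymp n$, the matrix rate improves from $(\log n/n)^{1/4}$ to $n^{-1/2}$.

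## 4 Comparison with Published Simulations

Table 2 of SWZ reports simulated values of $\|\widehat C_k^{\rm SWZ}-C_k\|_F/\|C_k\|_F$ for $n=300$, $s=1$ and $\theta_1=45^\circ$. By Corollary 1, these should be close to $\mathcal R_C/(\mathbb E\|C_k\|_F^2)^{1/2}$, where $\mathbb E\|C_k\|_F^2\approx43{,}934$. Table 1 evaluates (6) at their parameter values. No quantity is fitted, and we ran no new simulations.

**Table 1:** Predicted and published relative errors for the common matrix.

| Setting in SWZ | Three terms of (6) | Prediction | Published average |
|---|---|---|---|
| Setup 1, $k=1$ / $k=2$ | $264+51+501$ | 0.136 | 0.134 / 0.136 |
| Setup 2, $k=1$ | $264+51+586$ | 0.143 | 0.143 |
| Setup 2, $k=2$ | $88+51+938$ | 0.157 | 0.153 |

In all three settings, the unknown factor covariance is the largest source of error.

## 5 Discussion

We have determined the best attainable first-order error in D-CCA and given a closed-form estimator that attains it. Unlike the SWZ estimator, (4) does not make $\widehat D_1\widehat D_2^\top$ exactly zero; the true distinctive matrices are also orthogonal only in expectation.

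Some questions remain open. Our lower bound concerns Gaussian white noise, and structure in $\Psi$ or non-Gaussianity could permit a smaller constant. When almost all nonzero canonical correlations tend to one, $\mathcal R_M$ can be $o(\omega_M)$. Theorem 3 then shows only that the minimax risk is also $o(\omega_M)$. We have not treated $\rho_s\to0$, or signals too weak for $X_1$ and $X_2$ to be estimated consistently.

# Supplementary Material

## S.1 Lemmas and Technical Proofs

Rescaling $Y_k$ rescales its targets and estimators alike, so we take $\sigma_1=\sigma_2=1$. Below, $\|\cdot\|$ is the spectral norm, and $O(\cdot)$ and $o(\cdot)$ for matrices refer to it. Constants in $O(\cdot)$ and $\lesssim$ depend only on $\kappa$ and, for moments, on their order. The eigenvalues of $N_k$ are of order $1/\lambda_k$, and $\varepsilon_0\lesssim\eta\to0$.

Let $\Xi$ be the sample matrix of $\xi$, and put

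$$S_\Delta=R^{1/2}(I+\Delta)R^{1/2},\quad\widehat\Delta=\Xi\Xi^\top/n-I,\quad W=F+U,\quad Q=R+N.$$

Thus $FF^\top/n=S_{\widehat\Delta}$. Let $P_k$ be the projection onto the column space of $B_k$, and define

$$E_k^\perp=(I-P_k)E_k,\quad p_k'=\operatorname{tr}\{(I-P_k)\Psi_{kk}\},\quad H_k=(E_k^\perp)^\top E_k^\perp-p_k'I_n.$$

Note that $p_k'/p_k\to1$. Since $D=X-C$, it suffices to prove expansions for $M=C$ and $M=X$.

**Lemma S.1.** *There is a constant $\kappa_1>0$ such that the following hold for positive semidefinite $S,S'$ within distance $\kappa_1$ of $R$.*

*(i) If $\pm(S'-S)\preceq aS+b^2I$ with $a,b\ge0$, then $\|\Gamma(S')-\Gamma(S)\|\lesssim a+b$.*

*(ii) If $0\preceq N_0\preceq\kappa_1I/2$, the first two derivatives of $\Delta\mapsto\Gamma(S_\Delta+N_0)$ are $O(1)$ on the symmetric matrices with $\|\Delta\|\le\kappa_1/8$.*

*(iii) If $S=LL^\top$ and $S'=L'L'^\top$ with $L,L'$ of the same size, then $\|\Gamma(S')-\Gamma(S)\|\lesssim\sqrt r\,\|L'-L\|$.*

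*Proof.* Let $J=\operatorname{diag}(I_{r_1},-I_{r_2})$, so that $2I-\bar S=J\bar SJ$. Let $S_\circ\#S=S_\circ^{1/2}\bar S^{1/2}S_\circ^{1/2}$ be the matrix geometric mean. For $j=0,1$, let $\varphi_j(t)=t^{-j/2}$ to the right of the line $\operatorname{Re}t=1+1/(2\kappa)$, and $\varphi_j(t)=0$ to its left. The spectrum of $R$ lies in $[0,1]\cup[1+1/\kappa,2]$. Hence, for small $\kappa_1\le1/2$,

$$\Gamma(S)=\varphi_0(SS_\circ^{-1})-J(S_\circ\#S)S_\circ^{-1}J\,\varphi_1(SS_\circ^{-1}).$$

Write $\varphi_j(SS_\circ^{-1})$ as a Cauchy integral over the contour at distance $1/(4\kappa)$ from $[1+1/\kappa,2]$. This shows that it is bounded, holomorphic and Lipschitz on a complex ball about $R$. The same holds for $S_\circ^{-1}$. It remains to treat $S_\circ\#S$.

(i) We may assume $a,b\le1/2$. Since $S_\circ\succeq I/2$,

$$S'\preceq(1+a)(S+2b^2S_\circ),\qquad S_\circ'\preceq(1+a)(1+2b^2)S_\circ.$$

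The geometric mean is monotone in each argument (Kubo and Ando, 1980). Therefore

$$S_\circ'\#S'\preceq(1+a)\sqrt{1+2b^2}\,S_\circ^{1/2}(\bar S+2b^2I)^{1/2}S_\circ^{1/2}\preceq S_\circ\#S+O(a+b)I.$$

The reverse inequality follows in the same way from $S\preceq(1+2a)S'+2b^2I$.

(ii) The identity $\sqrt x=(2/\pi)\int_0^\infty x(x+t^2)^{-1}dt$ gives

$$(S_\circ\#S)S_\circ^{-1}=\frac2\pi\int_0^\infty S(S+t^2S_\circ)^{-1}dt.$$

Take $S=S_\Delta+N_0$ with complex $\Delta$ and $\|\Delta\|\le\kappa_1/4$. The Hermitian part of $S+t^2S_\circ$ is at least $t^2I/2$, so the inverse has norm at most $2/t^2$. The integrand also equals $I-t^2S_\circ(S+t^2S_\circ)^{-1}$, and is therefore $O(\min(1,t^{-2}))$. The integral is thus bounded and holomorphic in $\Delta$. Cauchy's estimates give (ii).

(iii) Apply the inequality $\|(LL^\top)^{1/2}-(L'L'^\top)^{1/2}\|_F\le\sqrt2\|L-L'\|_F$ of Araki and Yamagami (1981) to $S_\circ^{-1/2}L$ and $(S_\circ')^{-1/2}L'$. ∎

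Write $\dot\Gamma[\cdot]$ for the derivative of $\Delta\mapsto\Gamma(S_\Delta)$ at zero. The matrix $\dot\Gamma$ in (5) is $\dot\Gamma[\widehat\Delta]$. It has rank at most $2s$, because it is a limit of differences of matrices of rank at most $s$.

**Lemma S.2.** *Assume (I) and (II). Consider realizations such that, for $k=1,2$,*

$$F_kF_k^\top/n=I+o(1),\quad\|U_k\|\lesssim\sqrt{n/\lambda_k},\quad\|H_k\|\lesssim\sqrt{np_k},\quad\operatorname{tr}H_k=o(np_k).$$

*There is $T=\operatorname{diag}(T_1,T_2)$, with all singular values $1+o(1)$, such that $\widetilde W=T^{-1}\widehat F$, $G=\widetilde W-W$, $\widetilde B_k=\widehat B_kT_k$ and $\widetilde N=T^{-1}\widehat NT^{-\top}$ satisfy*

$$G_k=O\big((n\lambda_k)^{-1}\big)\,\widetilde W_kH_k,\qquad\|G_k\|\lesssim\eta\sqrt{n/\lambda_k},\tag{S.1}$$

$$\widetilde B_k-B_k=E_k^\perp F_k^\top/n+o(\sqrt{p_k/n}),\qquad\widetilde N_k=N_k+o(1/\lambda_k).\tag{S.2}$$

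*Proof.* Since $Y_k=B_kW_k+E_k^\perp$ and $B_k^\top E_k^\perp=0$,

$$Y_k^\top Y_k-p_k'I=W_k^\top\Lambda_kW_k+H_k.$$

The singular values of $W_k$ are $\{1+o(1)\}\sqrt n$, and $\|H_k\|/(n\lambda_k)\lesssim\eta/\sqrt{\lambda_k}$. By Weyl's inequality, the leading $r_k$ eigenvalues of the displayed matrix are of order $n\lambda_k$. Collect them in a diagonal matrix $L_k$. The eigenvector equation reads

$$\widehat F_k=T_kW_k+L_k^{-1}\widehat F_kH_k,\qquad T_k:=L_k^{-1}\widehat F_kW_k^\top\Lambda_k.$$

The term $L_k^{-1}\widehat F_kH_k$ is $o(\sqrt n)$, so the singular values of $T_k$ are $1+o(1)$. Also $G_k=T_k^{-1}L_k^{-1}T_k\widetilde W_kH_k$, which gives (S.1).

The product $\widetilde B_k\widetilde W_k$ is the projection of $Y_k=B_k\widetilde W_k+(E_k^\perp-B_kG_k)$ onto the row space of $\widetilde W_k$. Hence $\widetilde B_k-B_k=(E_k^\perp-B_kG_k)\widetilde W_k^\dagger$. The first part of (S.2) follows from

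$$\|E_k^\perp\|\lesssim\sqrt{p_k},\qquad B_kG_k=o(\sqrt n),\qquad\widetilde W_k^\dagger=F_k^\top/n+o(n^{-1/2}).$$

The residual of this projection differs from $E_k^\perp$ by a matrix of rank at most $2r_k$ and norm $O(\sqrt{p_k})$. As $\|E_k^\perp\|_F^2=np_k'+\operatorname{tr}H_k$, we get $\widehat\sigma_k\to1$. Finally, $\widetilde B_k-B_k=o(\sqrt{\lambda_k})$. So the cap is inactive, and $\widetilde N_k=\widehat\sigma_k^2(\widetilde B_k^\top\widetilde B_k)^{-1}=N_k+o(1/\lambda_k)$. ∎

**Lemma S.3.** *We have $\lambda_{\min}(Q)\gtrsim\nu$. Suppose that $\pm(N'-N)\preceq o(1)N$, $\pm(Q'-Q)\preceq o(1)Q$, $Q^{-1/2}W=O(\sqrt n)$ and $Q^{-1/2}(W'-W)=o(\sqrt n)$. Then*

$$N^{-1/2}(N'Q'^{-1}W'-NQ^{-1}W)=o(\sqrt n).$$

*Proof.* For $x=(x_1;x_2)$ we have $x^\top Rx\ge(\|x_1\|-\|x_2\|)^2$ and $x^\top Nx\gtrsim\nu\min_j\|x_j\|^2$. This proves the first claim. For the second, write $N^{-1/2}N'Q'^{-1}W'$ as

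$$(N^{-1/2}N'N^{-1/2})(N^{1/2}Q^{-1/2})(Q^{1/2}Q'^{-1}Q^{1/2})(Q^{-1/2}W').$$

The first and third factors are $I+o(1)$, and the second has norm at most one. ∎

The next lemma uses the generator form of Stein's method (Barbour, 1990). Huggins and Zou (2017) give related comparisons of two laws through their scores.

**Lemma S.4.** *Let $\mu$ be a compactly supported Lipschitz density on a Euclidean space. For any norm $|\cdot|$, any point $x_0$ and any $u>0$, there is a pair $(x,x^\sharp)$ with both marginals $\mu$ such that*

$$\mathbb E|x+x^\sharp-2x_0|\le2\,\mathbb E|x-x_0+u\nabla\log\mu(x)|.$$

*Proof.* By translating and scaling, take $x_0=0$ and $u=1$. Let $\gamma$ be the standard Gaussian law and $O_t$ the Ornstein–Uhlenbeck semigroup. Let $\phi$ be 1-Lipschitz for $|\cdot|$; after mollification it is smooth with bounded derivatives. The function $\psi=-\int_0^\infty(O_t\phi-\mathbb E_\gamma\phi)\,dt$ solves

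$$\operatorname{div}\nabla\psi-\langle x,\nabla\psi\rangle=\phi-\mathbb E_\gamma\phi.$$

Its gradient $-\int_0^\infty e^{-t}O_t\nabla\phi\,dt$ has dual norm at most one. Integration by parts gives

$$\mathbb E_\mu\phi-\mathbb E_\gamma\phi=-\mathbb E_\mu\langle x+\nabla\log\mu,\nabla\psi\rangle.$$

By Kantorovich duality, the Wasserstein distance satisfies $W_1(\mu,\gamma)\le\mathbb E_\mu|x+\nabla\log\mu|$. The law of $-x$ is at the same distance from $\gamma$. Use the triangle inequality, and let $(x,-x^\sharp)$ be an optimal coupling of $\mu$ with that law. ∎

### Proof of Theorem 1

*Step 1: concentration.* Let $P_\Xi$ project onto the row space of $\Xi$, and put

$$\begin{aligned}d_n=\varepsilon_0&+\|\widehat\Delta\|+\frac{\|N^{-1/2}U\Xi^\top\|}n+\Big\|N^{-1/2}\Big(\frac{UU^\top}n-N^*\Big)N^{-1/2}\Big\|\\&+\sum_{k=1}^2\Big\{\frac{\|P_\Xi H_kP_\Xi\|}{\sqrt{np_k}}+\frac{|\operatorname{tr}H_k|}{np_k}\Big\}.\end{aligned}$$

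We use two standard bounds, each valid with probability at least $1-2e^{-x}$.

- For a $q$-dimensional vector with bounded sub-Gaussian norm, the sample second-moment matrix has error $O\{\sqrt{(q+x)/n}+(q+x)/n\}$ (Vershynin, 2012, Remark 5.40).
- A quadratic form with matrix $L$ in independent centered variables of bounded sub-Gaussian norm is within $O(\|L\|_F\sqrt x+\|L\|x)$ of its mean (Rudelson and Vershynin, 2013).

Apply the first bound to $(\xi;N^{-1/2}B^\dagger e)$. Next, for a unit vector $w\in\mathbb R^n$, the vector $Ew$ is $\Psi^{1/2}$ times a vector of independent standardized sub-Gaussian entries. The second bound then gives $|w^\top H_kw|\lesssim\sqrt{p_kx}+x$. It also gives $|\operatorname{tr}H_k|\lesssim\sqrt{np_kx}+x$. By a $1/4$-net, the compression of $H_k$ to any $q$-dimensional subspace independent of $E$ is $O\{\sqrt{p_k(q+x)}+q+x\}$.

Thus $d_n\lesssim\varepsilon_0+\sqrt{x/n}+x/n$ with probability $1-O(e^{-x})$, and $\mathbb Ed_n^q\lesssim\varepsilon_0^q$ for each fixed $q$. Take $x=n\varepsilon_0\ge\sqrt n$. We obtain an event $\mathcal E$ of probability $1-O(e^{-\sqrt n})$ on which $d_n\lesssim\sqrt{\varepsilon_0}$ and $\|H_k\|\lesssim\sqrt{np_k}$. Lemma S.2 applies on $\mathcal E$. In Steps 2 and 3 we work on $\mathcal E$, and every $o(1)$ is deterministic.

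The same tail bounds show that $\|E_k\|/\sqrt{p_k}$, $\|\Xi\|/\sqrt n$ and $\|N^{-1/2}U\|/\sqrt n$ have bounded moments and are bounded on $\mathcal E$. Moreover,

$$\|Q^{-1/2}W\|\le\|\Xi\|+\|N^{-1/2}U\|,\qquad\|N^{-1/2}V\|\le\|N^{-1/2}U\|+\|Q^{-1/2}W\|.$$

The rank of $Z$ is at most $2r_k$, and at most $4s$ if $M=C$. Hölder's inequality therefore gives

$$\mathbb E\|Z\|_{(\cdot)}^4\lesssim\omega_M^4,\tag{S.3}$$

and likewise for each $Z^{(j)}$.

*Step 2: the factor covariance.* Put $\widetilde U=U+G$, so that $\widetilde W=F+\widetilde U$. By (S.1), $\|\widetilde U\|\lesssim\sqrt{n\nu}$ and $\widetilde U\widetilde U^\top/n=N^*+o(\nu)$. Since $F_k=F_kP_\Xi$, (S.1) also gives

$$\|G_k\Xi^\top\|\lesssim\frac{n\|P_\Xi H_kP_\Xi\|+n\sqrt\nu\,\|H_k\|}{n\lambda_k}\lesssim n\eta d_n\sqrt\nu.$$

Hence $L=\Xi\widetilde U^\top/n$ is $O(d_n\sqrt\nu)$, and

$$\widetilde W\widetilde W^\top/n=S_{\widehat\Delta}+R^{1/2}L+L^\top R^{1/2}+N^*+o(\nu).\tag{S.4}$$

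Use $\pm(R^{1/2}L+L^\top R^{1/2})\preceq aR+a^{-1}\|L\|^2I$ with $a=d_n^{3/2}$. This yields

$$\pm(\widetilde W\widetilde W^\top/n-S_{\widehat\Delta}-N^*)\preceq o(d_n)R+o(\nu)I.\tag{S.5}$$

Since $\lambda_{\min}(R)=1-\rho_1$, condition (IV) and (S.2) allow us to replace $N^*$ by $\widetilde N$ in (S.5). As $S_{\widehat\Delta}\succeq R/2$, it follows that $\widetilde W\widetilde W^\top/n-\widetilde N\succeq-o(\nu)I$. Taking the positive part in (4) therefore changes the matrix by $o(\nu)$. So $\widetilde S=T^{-1}\widehat ST^{-\top}$ satisfies

$$\pm(\widetilde S-S_{\widehat\Delta})\preceq o(d_n)S_{\widehat\Delta}+o(\nu)I.\tag{S.6}$$

By Lemma S.1(i) and (ii), and $\sqrt\nu\le d_n$,

$$\Gamma(\widetilde S)=\Gamma(R)+\dot\Gamma[\widehat\Delta]+o(d_n).\tag{S.7}$$

Without (IV), the same argument gives (S.6) with $O(\nu)$ in place of $o(\nu)$. Then $\Gamma(\widetilde S)=\Gamma(R)+O(d_n)$.

In either case, (S.4) gives $\|\widetilde S-R\|\lesssim\|\widehat\Delta\|+d_n\sqrt\nu+\nu$. The matrices $\widetilde S$ and $\widehat S$ have the same canonical correlations. Weyl's inequality now proves the bound for $\widehat\rho_\ell$.

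*Step 3: the scores and the expansion.* By (2), $\widehat M_k=\widetilde B_kA_k(\widetilde S)\widetilde F$, where $\widetilde F=\widetilde W-\widetilde N(\widetilde S+\widetilde N)^{-1}\widetilde W$. The matrix $\widehat S+\widehat N$ dominates both $\widehat N$ and $\widehat F\widehat F^\top/n$. Hence, for all data,

$$\|\widehat N^{1/2}(\widehat S+\widehat N)^\dagger\widehat F\|\le\sqrt n.\tag{S.8}$$

It follows that $N^{-1/2}(\widetilde F-F)=O(\sqrt n)$. Under (IV), Lemma S.3 applies by (S.1), (S.2) and (S.6), and gives

$$N^{-1/2}(\widetilde F-F-V)=o(\sqrt n).\tag{S.9}$$

Also, $P_kE_kF_k^\top/n=B_kU_kF_k^\top/n=O(d_n)$, so we may replace $E_k^\perp$ by $E_k$ in (S.2). Now write

$$\widehat M_k-M_k=(\widetilde B_k-B_k)A_k(\widetilde S)\widetilde F+B_kA_k(\widetilde S)(\widetilde F-F)+B_k\{A_k(\widetilde S)-A_k\}F.\tag{S.10}$$

For $M=C$, the three terms are $O(\sqrt{p_k})$, $O(\sqrt{n\lambda_k\nu})$ and $O(d_n\sqrt{n\lambda_k})$. For $M=X$, they are $O(\sqrt{p_k})$, $O(\sqrt n)$ and zero, because $\|B_kN_k^{1/2}\|=1$.

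Under (IV), by (S.2), (S.9) and (S.7), the three terms differ from $Z^{(1)},Z^{(2)},Z^{(3)}$ by $o(1)$ times these bounds. All these matrices have rank $O(s)$ for $M=C$ and $O(r_k)$ for $M=X$. The moment bound on $d_n$ gives both matrix claims on $\mathcal E$, in both norms.

*Step 4: the complement of $\mathcal E$.* We always have $I/2\preceq\widehat S_\circ\preceq2I$, so $\|\Gamma(\widehat S)\|\le2$. By (S.8), $\|\widehat C_k\|\lesssim\|Y_k\|$. The Eckart–Young theorem and (S.8) give $\|\widehat X_k-X_k\|\le2\|E_k\|+\widehat\sigma_k\sqrt n\le3\|E_k\|$. Since $\varepsilon_k\ge n^{-1/2}$, the Cauchy–Schwarz inequality and (S.3) show that $\mathcal E^c$ contributes $o(\omega_M)$. ∎

### Proof of Theorem 2

*Cross terms.* The columns of $Z^{(2)}$ and $Z^{(3)}$ lie in the range of $P_k$. We have $\|P_kZ^{(1)}\|\lesssim d_n\|F\|$, and the rank of $P_kZ^{(1)}$ is at most that of $A_k$. Hence $\mathbb E|\langle Z^{(1)},Z^{(2)}+Z^{(3)}\rangle|=o(\omega_M^2)$.

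Next, $\|NQ^{-1}\|\lesssim1$ by Lemma S.3. Also $\|NQ^{-1}R^{1/2}\|\le\sqrt\nu$ and $NQ^{-1}R=N-NQ^{-1}N=O(\nu)$. These bounds give $\|VF^\top\|\lesssim nd_n\sqrt\nu$. For $M\ne X$ it follows that $|\langle Z^{(2)},Z^{(3)}\rangle|\lesssim sn\lambda_kd_n^2\sqrt\nu$, whose mean is $o(\omega_M^2)$.

*The first two terms.* Conditioning on $F$, and using $\pm(FF^\top/n-R)\preceq\|\widehat\Delta\|R$, we get

$$\mathbb E\|Z^{(1)}\|_F^2=p_k\,\mathbb E\|F_k^\top A_kF/n\|_F^2=\{1+o(1)\}\,p_k\operatorname{tr}(A_kRA_k^\top).$$

The trace equals $b_M$, since $\operatorname{var}(c_\ell)=1-\sin\theta_\ell$ and $\operatorname{var}(z_{k\ell}-c_\ell)=1-\rho_\ell$. The second term of (6) is exactly $\mathbb E\|Z^{(2)}\|_F^2$.

*The third term.* Let $M\ne X$, $g=\sqrt n\,\widehat\Delta$ and $\Phi=\dot\Gamma[g]R^{1/2}$. Then $\mathbb E\|Z^{(3)}\|_F^2=\mathbb E\|B_k\Phi_k\|_F^2+o(\omega_M^2)$. In any orthonormal basis, the entries $g_{ij}$ with $i\le j$ are uncorrelated and have variance $1+1_{\{i=j\}}$.

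By Lemma S.1(ii), $\dot\Gamma[g]$ is a limit of difference quotients, uniformly in the $\rho_\ell$. It is therefore continuous in them, as is $h_\ell$. So we may assume $\rho_1<1$.

Take $f_k=(z_{k1},\dots,z_{kr_k})^\top$, and work in the eigenbasis of $R$. The eigenvectors $w_{\ell\pm}$ correspond to $(z_{1\ell}\pm z_{2\ell})/\sqrt2$ and have eigenvalues $t_{\ell\pm}=1\pm\rho_\ell$. The $r-2s$ unpaired coordinates have eigenvalue one. We have $Jw_i=\iota_iw_{i'}$. For paired indices, $i'$ swaps $\ell+$ and $\ell-$, and $\iota_i=1$. For unpaired indices, $i'=i$ and $\iota_i=\pm1$.

Since $S_\circ=(S+JSJ)/2$, the derivative of $SS_\circ^{-1}$ along $S_{ug}$ at $u=0$ has entries

$$\tfrac12\big\{t_{i'}\sqrt{t_it_j}\,g_{ij}-\iota_i\iota_jt_i\sqrt{t_{i'}t_{j'}}\,g_{i'j'}\big\}.$$

Now $\Gamma(S)=\varphi(SS_\circ^{-1})$, where $\varphi(t)=\varphi_0(t)-\sqrt{2-t}\,\varphi_1(t)$. The derivative of a holomorphic matrix function at a diagonal matrix multiplies entry $(i,j)$ by the divided difference of the function at $(t_i,t_j)$ (Higham, 2008, Chapter 3).

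Fix $\ell,m\le s$. Write $a=a_\ell$, $b=a_m$, $\alpha=\sqrt2\sin(\theta_\ell/2)$ and $g_{\pm\pm}=g_{\ell\pm,m\pm}$. Substitute $t_{\ell+}=2/(1+a^2)$, $t_{\ell-}=a^2t_{\ell+}$ and $\varphi(t_{\ell+})=1-a$. For unpaired $j$, we find

$$\Phi_{\ell+,m+}=\alpha\frac{ag_{++}-bg_{--}}{a+b},\qquad\Phi_{\ell+,m-}=\alpha\frac{b(1-a)(abg_{+-}-g_{-+})}{1-a^2b^2},$$

$$\Phi_{\ell-,m+}=\alpha\frac{(1-b)(g_{-+}-abg_{+-})}{1-a^2b^2},$$

$$\Phi_{\ell+,j}=\alpha\frac{ag_{\ell+,j}-\iota_jg_{\ell-,j}}{1+a},\qquad\Phi_{j,m+}=\frac{g_{j,m+}-\iota_jbg_{j,m-}}{1+b}.$$

All other entries vanish.

For $\ell\le s$, the row of $\Phi_k$ that belongs to $z_{k\ell}$ is $(\Phi_{\ell+,\cdot}\pm\Phi_{\ell-,\cdot})/\sqrt2$. Its mean squared length is $\sin^2(\theta_\ell/2)$ times the sum of the following contributions:

- $v(a_\ell,a_m)$ from each pair $m\ne\ell$;
- $1+(1-a)^2/(1+a^2)=2-\sin\theta_\ell$ from $m=\ell$, where $g_{+-}=g_{-+}$;
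- $(1+a^2)/(1+a)^2=1/(1+\sin\theta_\ell)$ from each unpaired $j$.

The total is $h_\ell$. The formula for $\Phi_{j,m+}$ gives $h_\ell$ for $\ell>s$. Within any column, different rows of $\Phi_k$ involve different entries of $g$, so they are uncorrelated. The columns of $B_k$ are the $\beta_{k\ell}$. Hence $\mathbb E\|B_k\Phi_k\|_F^2=\sum_\ell h_\ell\|\beta_{k\ell}\|^2$. ∎

### Proof of Theorem 3

Let $\Xi$ and $E$ be independent standard Gaussian matrices, and build $F$, $V$ and $Z$ from them at the center $(B,R)$.

*Step 1: the upper bound.* Every $S'$ in (7) has the form $R^{1/2}\Omega R^{1/2}$ with $\|\Omega-I\|\le\delta$. Realize the model $(B',S')$ by

$$\Xi'=\Omega^{1/2}\Xi,\qquad F'=R^{1/2}\Xi',\qquad Y=B'F'+E.$$

Put $U'=B'^\dagger E$ and $N'=(B'^\top B')^{-1}$. The matrix $N^{-1/2}(B'^\dagger-B^\dagger)$ has $r$ rows and norm $O(\delta)$. Hence $N^{-1/2}(U'-U)$ and $Q^{-1/2}(F'-F)$ are $O(\delta\sqrt n)$ on an event $\mathcal E'\subset\mathcal E$ whose probability tends to one. On $\mathcal E'$, Lemma S.3 gives

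$$N^{-1/2}\{U'-N'(S''+N')^{-1}(F'+U')-V\}=o(\sqrt n),\tag{S.11}$$

simultaneously for all $S''$ with $\pm(S''-R)\preceq\delta R$.

After standardization, any sequence of models in $\mathcal P_\delta$ satisfies Assumption 1 with a common constant. By (2), its leading term is

$$Z'=n^{-1}E_kF_k'^\top(S'_{kk})^{-1}A_k(S')F'+B_k'A_k(S')V'+B_k'\dot A_k'F'.$$

Here $V'=U'-N'(S'+N')^{-1}(F'+U')$, and $\dot A'$ is the derivative of $\Delta\mapsto A(S_\Delta)$ at $\Omega-I$ in the direction $\Omega^{1/2}\widehat\Delta\Omega^{1/2}$. Lemma S.1(ii) gives $A(S')=A+O(\delta)$ and $\dot A'=\dot A+O(\delta d_n)$.

Together with (S.11), this shows that on $\mathcal E'$ each term of $Z'$ differs from the corresponding term of $Z$ by $o(1)$ times the bound stated after (S.10). By (S.3), applied to both models, $\operatorname{rms}(Z'-Z)=o(\omega_M)$. Theorem 1 now gives the assertion about $\widehat M_k$, and hence the upper bound on the infimum.

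*Step 2: a prior.* Use canonical coordinates. Let $I_j$ index the first $s$ variables of dataset $j$, and let $O_j$ index the others. Let $\mathbb V$ be the space of symmetric matrices that vanish on $(O_1\cup O_2)^2$, with the Frobenius inner product. Let $\Pi$ be the orthogonal projection onto $\mathbb V$; it at most doubles the spectral norm. A small perturbation supported on $(O_1\cup O_2)^2$ does not change $\Gamma$. Thus

$$\dot\Gamma[\Pi\Delta]=\dot\Gamma[\Delta]\quad\text{for all symmetric }\Delta.\tag{S.12}$$

For $\Delta\in\mathbb V$ with $\|\Delta\|\le\delta$, let $q(\Delta)$ be the symmetric matrix whose only nonzero blocks are

$$q(\Delta)_{O_1O_2}=(S_\Delta)_{O_1I_2}\{(S_\Delta)_{I_1I_2}\}^{-1}(S_\Delta)_{I_1O_2}$$

and its transpose. The inverse is $O(1)$ by (I), and the outer factors are $O(\delta)$. So $q(\Delta)=O(\delta^2)$. The derivative $Dq$ is a sum of six maps $\Delta_1\mapsto L\Delta_1L'$ with $\|L\|\|L'\|\lesssim\delta$. Hence $Dq$ and its adjoint $Dq^*$ are $O(\delta)$ as operators for the spectral norm.

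The matrix $R^{1/2}$ acts as the identity on $O_1\cup O_2$. Therefore, in the off-diagonal block of $S_{\Delta+q(\Delta)}$, the Schur complement of the $(I_1,I_2)$ block vanishes. That off-diagonal block thus has rank exactly $s$.

Give $\Delta\in\mathbb V$ the density

$$\pi(\Delta)\propto\chi(\|\Delta\|/\delta)\exp(-\kappa_2r\|\Delta\|_F^2/\delta^2),$$

where $\chi$ is one on $[0,1/4]$, zero on $[1/2,\infty)$ and linear in between. For a large constant $\kappa_2$, the normalized Gaussian factor gives mass at least $1/2$ to $\{\|\Delta\|\le\delta/4\}$. The spectral norm is 1-Lipschitz for the Frobenius norm. It follows that $\mathbb E\|\nabla\log\pi\|\lesssim r/\delta$.

Put $\Omega=I+\Delta+q(\Delta)$ and $S'=R^{1/2}\Omega R^{1/2}$. Independently, let $B_j'-B_j$ have i.i.d. $\mathcal N(0,\tau_j^2)$ entries, with $\tau_j^2=\delta^2\lambda_j/(9p_j)$. Then $S'$ always satisfies (7), and $B'$ does so with probability tending to one. Draw $(B',\Delta)$ independently of $(\Xi,E)$, and generate $\Xi'$, $F'$ and $Y$ as in Step 1.

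The next three steps each preserve the joint law of the parameters, the scores and $Y$. None of them changes $Y$.

*Step 3: reflecting the covariance.* Given $(B',\Xi',Y)$, the density $\mu$ of $\Delta$ depends only on $\Xi'$. Put

$$\Upsilon=\Xi'\Xi'^\top/n-\Omega=\Omega^{1/2}\widehat\Delta\Omega^{1/2},\qquad\Delta_0=\Pi(\Xi'\Xi'^\top/n-I)=\Delta+\Pi\Upsilon.$$

The last equality uses $\Pi q(\Delta)=0$. Differentiating the Gaussian likelihood gives

$$\nabla\log\mu=\nabla\log\pi+\tfrac n2(\Pi+Dq^*)[\Omega^{-1}\Upsilon\Omega^{-1}].$$

Consequently,

$$\mathbb E\big\|\Delta-\Delta_0+\tfrac2n\nabla\log\mu\big\|\lesssim\delta\sqrt{r/n}+r/(n\delta)=o(\varepsilon_0).$$

Apply Lemma S.4 conditionally on $\Xi'$. Optimal couplings can be chosen measurably in their marginals (Villani, 2009, Corollary 5.22). From $(\Delta,\Xi')$ and independent randomness we thus obtain $\Delta^\sharp$, with the same conditional law as $\Delta$, such that $\epsilon^\sharp=\|\Delta+\Delta^\sharp-2\Delta_0\|$ has mean $o(\varepsilon_0)$.

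Both $\Delta-\Delta_0$ and $\Delta^\sharp-\Delta_0$ have the law of $-\Pi\Upsilon$. So $\mathbb E(\epsilon^\sharp)^4\lesssim\varepsilon_0^4$, and by interpolation $\mathbb E(\epsilon^\sharp)^2=o(\varepsilon_0^2)$.

Let $S^\sharp=S_{\Delta^\sharp+q(\Delta^\sharp)}$. We have $\Delta^\sharp-\Delta=2\Pi\widehat\Delta+O(\delta d_n+\epsilon^\sharp)$. By Lemma S.1(ii), the bound on $Dq$ and (S.12),

$$\Gamma(S^\sharp)-\Gamma(S')=2\dot\Gamma[\widehat\Delta]+O(\delta d_n+\epsilon^\sharp).\tag{S.13}$$

*Step 4: reflecting the scores.* Given $(B',S^\sharp,Y)$, the matrix $F'$ is Gaussian with mean $S^\sharp(S^\sharp+N')^{-1}B'^\dagger Y$. Let $F^\sharp$ be its reflection about this mean. By (S.11), with probability tending to one,

$$N^{-1/2}(F^\sharp-F'-2V)=o(\sqrt n).\tag{S.14}$$

*Step 5: reflecting the loadings.* Given $(S^\sharp,F^\sharp,Y)$, the matrix $B'$ is Gaussian. Let $B^\sharp$ be its reflection about its conditional mean, and put $E^\sharp=Y-B'F^\sharp$. The formula for Gaussian linear regression gives

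$$B_k^\sharp-B_k'=2\{E_k^\sharp F_k^{\sharp\top}-\tau_k^{-2}(B_k'-B_k)\}(F_k^\sharp F_k^{\sharp\top}+\tau_k^{-2}I)^{-1}.$$

Since $\eta/\delta\to0$, we have $\tau_k^{-2}=o(n)$. When $B'$ satisfies (7), we also have $\tau_k^{-2}(B_k'-B_k)=o(\sqrt{np_k})$.

Let $P'$ project onto the columns of $B_k'$. Then $(I-P')E_k^\sharp=(I-P')E_k$. The matrices $P'E_k^\sharp F_k^{\sharp\top}$ and $P'E_kF_k'^\top$ have the same law, and they are $O_P(\sqrt{nr})$. Both $F^\sharp$ and $F'$ are $F+o(\sqrt n)$ with probability tending to one. Hence, with probability tending to one,

$$B_k^\sharp-B_k'=2E_kF_k^\top/n+o(\sqrt{p_k/n}).\tag{S.15}$$

*Step 6: the lower bound.* Let $M'=B_k'A_k(S')F'$ and $M^\sharp=B_k^\sharp A_k(S^\sharp)F^\sharp$. Let $\mathcal G\subset\mathcal E$ be an event, with probability tending to one, on which $B'$ and $B^\sharp$ satisfy (7) and (S.14) and (S.15) hold. Expand $M^\sharp-M'$ as in (S.10), and insert (S.13)–(S.15). The same rank bounds give

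$$\operatorname{rms}\{(M^\sharp-M'-2Z)1_{\mathcal G}\}=o(\omega_M).$$

Let $\check M$ be any estimator, with maximal risk $\bar{\mathcal R}$ over $\mathcal P_\delta$. Averaging over the prior gives $\operatorname{rms}\{(\check M-M')1_{\mathcal G}\}\le\bar{\mathcal R}$. The same holds for $M^\sharp$, because $(B^\sharp,S^\sharp,F^\sharp,Y)$ has the law of $(B',S',F',Y)$. By the triangle inequality and (S.3),

$$\bar{\mathcal R}\ge\tfrac12\operatorname{rms}\{(M^\sharp-M')1_{\mathcal G}\}\ge\operatorname{rms}(Z1_{\mathcal G})-o(\omega_M)=\mathcal R_M-o(\omega_M).$$

*Step 7: the order of $\mathcal R_M$.* The upper bound follows from (S.3). For the lower bound, consider the Frobenius norm first. Since $b_X=r_k$ and $b_C\gtrsim s$, the first term of (6) settles the last two cases of the theorem.

In the first case, $b_D\gtrsim r_k$. Take any $\ell\le s$ for which $\rho_\ell$ stays away from one. Since $v\ge1/2$, we have $h_\ell\gtrsim r-s\ge r/2$.

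Let $x^\top$ be row $\ell$ of $A_k$, for $M=C$ or $D$. Both entries of $x$ on the $\ell$-th canonical pair are bounded away from zero. Let $j$ be the dataset with the smaller $\lambda_j$. Then

$$x^\top Kx=\min_y\{(x-y)^\top R(x-y)+y^\top Ny\}\ge\min_t\Big\{(1-\rho_\ell)(x_{j\ell}-t)^2+\frac{t^2}{\kappa\lambda_j}\Big\}\gtrsim\nu.$$

Summing over these $\ell$ in (6) gives $\mathcal R_M\gtrsim\omega_M$.

In the spectral norm, the rank bounds on $Z$ give the claims for $C$ and $X$. They also give $\mathcal R_D\gtrsim\omega_X$ in the first case. Combining this with $\mathcal R_D\ge\mathcal R_C-\mathcal R_X$ gives $\mathcal R_D\gtrsim\omega_D$. ∎

### Proof of Corollary 1

On $\mathcal E$, the soft-thresholding step of SWZ multiplies each of the leading $r_k$ singular values of $Y_k$ by $1+O\{p_k/(n\lambda_k)\}$. It leaves the singular vectors unchanged. Their equation (23) therefore gives

$$\widehat C_k^{\rm SWZ}=\widetilde B_k\Gamma_k(\widetilde W\widetilde W^\top/n)\widetilde W+o(\sqrt{p_k}).$$

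By (S.5) and Lemma S.1(i), $\Gamma(\widetilde W\widetilde W^\top/n)=\Gamma(S_{\widehat\Delta}+N)+o(d_n)$.

Let $\psi(\Delta)=\Gamma(S_\Delta+N)-\Gamma(S_\Delta)$. By Lemma S.1, $\psi$ is $O(\sqrt\nu)$ on a fixed ball and has a bounded second derivative there. Taylor's formula with step $\nu^{1/4}$ shows that $D\psi(0)=O(\nu^{1/4})$. Hence $\psi(\widehat\Delta)=\psi(0)+o(d_n)$.

Off $\mathcal E$ we use $\|\widehat C_k^{\rm SWZ}\|\lesssim\|Y_k\|$. Expanding as in (S.10), we find that $\widehat C_k^{\rm SWZ}-C_k$ equals

$$Z^{(1)}+B_k\Gamma_kU+Z^{(3)}+B_k\psi_k(0)F$$

up to a remainder whose rms is $o(\omega_C)$.

The inner product of the last two terms has mean $o(\omega_C^2)$, because $\mathbb E\widehat\Delta=0$ and $FF^\top/n=R+O(d_n)$. The other cross terms are negligible as in the proof of Theorem 2. The stated formula now follows from $N-K=NQ^{-1}N$.

If $\rho_1$ stays away from one, then $NQ^{-1}N=O(\nu^2)$ and $N\preceq O(\nu)R$. Lemma S.1(i) gives $\psi(0)=O(\nu)$, so both excess terms are negligible.

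In the rank-one example, $\omega_C^2\asymp n$, $b_C=1$ and $h_1=0$. With $\mathbf 1=(1,1)^\top$,

$$\Gamma=\mathbf 1\mathbf 1^\top/2,\qquad K=\mathbf 1\mathbf 1^\top/(1+\lambda_1+\lambda_2).$$

So (6) gives $\mathcal R_C^2/n\to1+m/(m+1)$. The canonical correlation of $R+N$ is $1-\nu/2+O(\nu^2)$, whence $\psi(0)=-\sqrt\nu\,\Gamma/2+O(\nu)$. Each of $B_1\Gamma_1U$ and $B_1\psi_1(0)F$ thus has mean squared norm $\{1+o(1)\}n(m+1)/4$. Adding $p_1=n$ gives the limit $(m+3)/2$. ∎

### Proof of Corollary 2

We use the following consequences of Assumption 1 of SWZ. Condition (I) holds, $\sigma_k\asymp1$, $\|\Psi_{kk}\|=O(1)$, and the factors have bounded fourth moments. Moreover, $y_k=L_kz_k^{(y)}$, where $L_kL_k^\top=\operatorname{cov}(y_k)$ and $z_k^{(y)}$ has independent standardized entries of bounded sub-Gaussian norm.

We have $E_k^\perp=(I-P_k)Y_k$ and $\|(I-P_k)L_k\|^2\le\|\Psi_{kk}\|$. So the bounds on $\|H_k\|$ and $\operatorname{tr}H_k$ in the proof of Theorem 1 remain valid. Markov's inequality gives $\|U_k\|=O_P(\sqrt{n/\lambda_k})$. The nonzero eigenvalues of $R$ are fixed, so $FF^\top/n=S_\Delta$ for some $\Delta=O_P(n^{-1/2})$.

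Lemma S.2 therefore applies on events of probability arbitrarily close to one. Together with (S.8), it gives

$$\widetilde B_k-B_k=O_P(\sqrt{p_k/n}),\qquad\|\widetilde W-F\|+\|\widetilde F-F\|=O_P(\sqrt{n\nu}),\qquad\widetilde S-\widetilde W\widetilde W^\top/n=O_P(\nu).$$

Apply parts (i), (iii) and (i) of Lemma S.1, in that order, along the chain $\widetilde S$, $\widetilde W\widetilde W^\top/n$, $FF^\top/n$, $R$. This gives $\Gamma(\widetilde S)-\Gamma(R)=O_P(\varepsilon_0)$. The matrix bounds follow from (S.10), since $\|X_k\|\gtrsim\sqrt{n\lambda_k}$ with probability tending to one. Finally, $\widetilde S-R=O_P(\varepsilon_0)$, and Weyl's inequality gives the bound for $\widehat\rho_\ell$. ∎
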